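# Approximating the Bethe partition function to high precision

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bethe partition function $Z_B$ is defined by a non-convex minimization, which belief propagation may fail to solve. For attractive binary pairwise models with $n$ variables, $m$ edges and couplings at most $W$, Weller and Jebara approximated $\log Z_B$ to additive error $\epsilon$ in time $O(\epsilon^{-3}n^3m^3W^3)$. Koehler later obtained polylogarithmic dependence on $1/\epsilon$, provided all external fields have the same sign. We give a deterministic algorithm for every attractive model, with arbitrary fields, couplings and topology, whose runtime is $(n+\log(1/\epsilon))^{O(\log n)}$ times a polynomial in the input length. Exponentially small error is therefore attainable in quasi-polynomial time. The method minimizes a general class of analytic submodular functions by repeatedly eliminating a constant fraction of the variables. We also give a fully polynomial-time approximation scheme (FPTAS) with runtime $(m^2/\epsilon)^{1+o(1)}$, up to factors polylogarithmic in the potentials.

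## 1 INTRODUCTION

Inference in a Markov random field (MRF) is governed by its partition function $Z$, which is intractable to compute in general. A common substitute is $Z_B=\exp(-\min\mathcal F)$, where $\mathcal F$ is the Bethe free energy. Fixed points of belief propagation are stationary points of $\mathcal F$ (Yedidia et al., 2001), but they need not be global minima.

More is known for *attractive* binary pairwise models, in which every edge favors agreement. Here $Z_B\le Z$ (Ruozzi, 2012), and $\mathcal F$ is a submodular function of the singleton pseudo-marginals (Korč et al., 2012; Weller and Jebara, 2013). Its minimum over any product mesh can thus be found by a graph cut. Weller and Jebara (2014) constructed a sufficient mesh with $O(nmW/\epsilon)$ labels in total, and so obtained runtime $O(\epsilon^{-3}n^3m^3W^3)$.

That bound is exponential in the number of digits requested, and also in the number of digits of $W$. We remove both exponential dependences.

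### 1.1 Contribution and Summary

Consider an attractive model whose rational parameters $\theta_i,W_{ij}$ have total bit length $B$, with $|\theta_i|\le T$ and $W_{ij}\le W$. Let $0<\epsilon<1/2$.

**Theorem 1.** *A deterministic algorithm finds pseudo-marginals $q$ with $\mathcal F(q)\le\min\mathcal F+\epsilon$, and approximates $\log Z_B$ to within $\epsilon$, in time*
$$\big(n+\log(1/\epsilon)\big)^{O(\log n)}\,B^{O(1)}.$$

**Theorem 2.** *After reading the input, the same task can be performed deterministically in time*
$$(m^2/\epsilon)^{1+o(1)}\,\mathrm{polylog}(2+W+T).$$

Theorem 1 is the main result. At $\epsilon=2^{-n}$ it gives time $n^{O(\log n)}B^{O(1)}$, whereas every earlier bound we know for arbitrary fields is exponential. Theorem 2 is the better choice for moderate accuracy. It does not follow just by giving the earlier scheme a faster flow solver: that scheme uses an arc for each pair of labels on an edge, so its bound would remain quadratic in $W/\epsilon$.

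After preliminaries in §2, we reduce Theorem 1 to the minimization of *tame* functions in §3, and solve that problem in §4. Theorem 2 is proved in §5. One counting argument is deferred to the Appendix.

#### 1.1.1 Structure of the high-precision algorithm

1. Replace pseudo-marginals by auxiliary fields, giving an objective whose smoothness does not depend on the potentials (§3).
2. Partition each axis into intervals, and search the resulting cells by discrete submodular minimization (§4.2, §4.5).
3. To evaluate a cell, enclose its minimizer in a box whose lowest and highest corners are both nearly optimal (§4.4).
4. On this box, eliminate or discretize a constant fraction of the variables, and recurse on the rest (§4.3).
5. If step 4 fails, it identifies an interval to refine. Refine it and return to step 2. This happens only polynomially often.

### 1.2 Related work

The closest work is Weller and Jebara (2014) for arbitrary fields, and Koehler (2019) for high precision. Koehler assumes that the fields, in the $\pm1$ parameterization, share one sign. He shows that suitably initialized belief propagation then reaches the global optimum, and gives a $\mathrm{poly}(n,\log(1/\epsilon))$ algorithm by convex programming. On that subclass his high-precision bound is better than Theorem 1.

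General methods for continuous submodular minimization have runtime polynomial in $1/\epsilon$ (Bach, 2019; Axelrod et al., 2020). Even for quadratic objectives, natural semidefinite relaxations are not tight (Zhang and Wang, 2026).

Several ingredients are borrowed. The convex–concave splitting in §3 is the one underlying CCCP (Yuille, 2002). Elimination of a large diagonally dominant block comes from linear system solvers (Kyng et al., 2016). Shrinking a lattice by learning implications follows Iwata et al. (2001). Whitney partitions, two-pass greedy coloring, rounding with a common threshold, and restoring submodularity by a concave function of cardinality are standard devices.

## 2 NOTATION & PRELIMINARIES

We use the parameterization of Weller and Jebara (2014). On a connected graph $(\mathcal V,\mathcal E)$ with $n\ge2$ vertices and degrees $d_i$, a configuration $x\in\{0,1\}^n$ has weight $\exp(\sum_i\theta_ix_i+\sum_{(i,j)\in\mathcal E}W_{ij}x_ix_j)$. The model is attractive if all $W_{ij}>0$. The local polytope consists of those $(q,\xi)$ for which every edge table
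$$(\mu_{00},\mu_{01},\mu_{10},\mu_{11})=(1+\xi_{ij}-q_i-q_j,\;q_j-\xi_{ij},\;q_i-\xi_{ij},\;\xi_{ij})$$
is nonnegative. Writing $S_{ij}$ for the entropy of this table and $S_i$ for that of $(q_i,1-q_i)$,
$$\mathcal F(q,\xi)=-\sum_{(i,j)\in\mathcal E}(W_{ij}\xi_{ij}+S_{ij})+\sum_i\big((d_i-1)S_i-\theta_iq_i\big).$$
Let $f_{ij}(q_i,q_j)=\min_{\xi_{ij}}(-W_{ij}\xi_{ij}-S_{ij})$ and $\mathcal F(q)=\min_\xi\mathcal F(q,\xi)$.

Throughout, $\|\cdot\|$ is the maximum norm or its induced matrix norm. Subscripts on the functions $F,G,H$ denote partial derivatives.

### 2.1 Derivatives of the edge terms

**Lemma 3** (Weller and Jebara, 2013, Theorems 7 and 8). *At the optimal $\xi_{ij}$, put $c_{ij}=\xi_{ij}-q_iq_j$ and $T_{ij}=q_iq_j(1-q_i)(1-q_j)-c_{ij}^2$. On $(0,1)^2$,*
$$\nabla^2f_{ij}=\frac1{T_{ij}}\begin{pmatrix}q_j(1-q_j)&-c_{ij}\\-c_{ij}&q_i(1-q_i)\end{pmatrix}.$$
*If $W_{ij}>0$, then $f_{ij}$ is submodular.*

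Optimality of $\xi_{ij}$ means $\mu_{00}\mu_{11}=e^{W_{ij}}\mu_{01}\mu_{10}$. Expanding in the table entries gives
$$\begin{aligned}c_{ij}&=(e^{W_{ij}}-1)\mu_{01}\mu_{10},\\ q_j(1-q_j)-c_{ij}&=\mu_{00}\mu_{01}+2\mu_{01}\mu_{10}+\mu_{10}\mu_{11},\\ T_{ij}&=\mu_{00}\mu_{11}(\mu_{01}+\mu_{10})+\mu_{01}\mu_{10}(\mu_{00}+\mu_{11}).\end{aligned}\tag{1}$$
For an attractive edge, all coefficients in (1) are positive.

### 2.2 Submodularity with inexact values

A function $\Psi$ on a lattice is submodular if $\Psi(x\wedge y)+\Psi(x\vee y)\le\Psi(x)+\Psi(y)$. Call $\Psi(x)-\min\Psi$ the *excess* of $x$. We use three immediate consequences of the definition.

- The excess of a meet or join is at most the sum of the excesses.
- Minimizing over some of the coordinates of a box preserves submodularity.
- Give each axis an ordered list of non-overlapping closed intervals, possibly single points. Then the minimum over a product of such intervals is submodular in their indices.

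**Lemma 4.** *Let $\Psi$ be submodular on a product of finite chains with $N-1$ labels in total.*

*(a) If $\Psi$ can be evaluated to within $\eta$, then a point of excess at most $N^2\eta$ can be found with $N^{O(1)}$ evaluations and operations.*

*(b) Let $E_0<E_1$ be powers of two, with all excesses at most $E_1$. Suppose that for each power of two $E\in[E_0,E_1]$, we can evaluate $\Psi$ to within $E/(8N^4)$ at points of excess at most $E$. Then a point of excess at most $E_0$ can be found with $N^{O(1)}\log(E_1/E_0)$ evaluations and operations.*

*Proof.* Encode a label vector $c$ by the set $\{(i,k):k\le c_i\}$, and add one ground element that lies in no set. The ground set has size $N$, and all encoded sets are nonempty and proper. Any subfamily defined by implications $u\in A\Rightarrow v\in A$, and by forcing elements in or out, is a ring family. A submodular function on such a family can be minimized in strongly polynomial time (Schrijver, 2000).

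(a) Let $\tilde\Psi$ denote the computed values. The function $|A|(N-|A|)$ satisfies the submodular inequality with slack $2|A\setminus A'||A'\setminus A|$, which is at least 2 for incomparable $A,A'$. Hence $\tilde\Psi(A)+2\eta|A|(N-|A|)$ is submodular. Its minimizer has excess at most $2\eta+N^2\eta/2\le N^2\eta$. The same argument applies on any of the subfamilies above.

(b) Fix a minimizer $A^*$. We maintain a subfamily that contains $A^*$ and has all excesses at most $E$, and show how to halve $E$. Put $\eta=E/(8N^4)$ and $\beta=N^2\eta$. Apply (a) to the current family to get $A_0$. For each pair $u,v$, apply (a) to the members containing $u$ but not $v$, if there are any, to get $A_{uv}$. If $\tilde\Psi(A_{uv})>\tilde\Psi(A_0)+2\beta$, impose the implication $u\Rightarrow v$.

If $u\in A^*$ and $v\notin A^*$, then $A_{uv}$ has excess at most $\beta$ and no implication is imposed. So $A^*$ survives. Any surviving set $A$ equals $\bigcup_{u\in A}\bigcap_{v\notin A}A_{uv}$, and each of these $A_{uv}$ has excess at most $4\beta$. Thus $A$ has excess at most $4N^2\beta=E/2$. ∎

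### 2.3 Stability of an inverse

**Lemma 5.** *Let $M$ be a real $k\times k$ matrix with nonpositive off-diagonal entries and positive row sums. Then $M^{-1}\ge0$ entrywise. Suppose each off-diagonal entry and each row sum is multiplied by a complex factor $1+O(\zeta)$, with $k\zeta$ sufficiently small. Then the matrix stays invertible, and each entry of its inverse is multiplied by $1+O(k\zeta)$.*

*Proof.* By the all minors matrix tree theorem (Chaiken, 1982), the determinant and all cofactors are polynomials in the row sums and the negated off-diagonal entries. These polynomials have nonnegative coefficients and degree at most $k$. The determinant includes the product of the row sums as a term. ∎

### 2.4 Tame functions

Let $D\ge\max(n,D_0)$ be an integer, where $D_0$ is a sufficiently large absolute constant. A function $F$ of $n$ variables is **$D$-tame** if it is holomorphic on $\{z\in\mathbb C^n:\|z\|<D^2\}$, is real at real points, and satisfies there
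$$|F(z)|\le2^D,\qquad |F_{ij}(z)+J_{ij}|\le J_{ij}/2\quad(i\ne j),\tag{2}$$
where $J_{ij}=-F_{ij}(0)\ge0$. In particular $F$ is submodular. No convexity is assumed. An *oracle call of precision $p$* returns $F(x)$ to within $2^{-p}$ at a rational point $x\in[-2,2]^n$.

**Theorem 6.** *For $D$-tame $F$, a deterministic algorithm finds $x\in[0,1]^n$ with $F(x)\le\min_{[0,1]^n}F+2^{-D}$. It uses $D^{O(\log 2n)}$ bit operations and oracle calls. The precision and the bit length of each call are $D^{O(1)}$.*

## 3 NEW APPROACH: FIELD COORDINATES

For large $W_{ij}$, the term $f_{ij}$ bends sharply along $q_i=q_j$. We avoid this by changing variables. With $\sigma(h)=1/(1+e^{-h})$ and KL the Bernoulli relative entropy, define
$$G(h)=\min_{(q,\xi)}\Big[\mathcal F(q,\xi)+\sum_id_i\,\mathrm{KL}\big(q_i\,\|\,\sigma(h_i)\big)\Big].\tag{3}$$
Clearly $G\ge\min\mathcal F$. For each $q_i$, some $|h_i|\le R$ makes the divergence at most $\log(1+e^{-R})$. Taking $R=\lceil\log(8m/\epsilon)\rceil$ therefore gives
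$$\min_{[-R,R]^n}G\le\min\mathcal F+\epsilon/4.\tag{4}$$

Collect all table entries, and all $q_i$ and $1-q_i$, in one vector $\mu=Au+\text{const}$, where $u=(q,\xi)$. The bracket in (3) equals
$$\sum_r\mu_r\log\mu_r-\sum_i(\theta_i+d_ih_i)q_i-\sum_{(i,j)\in\mathcal E}W_{ij}\xi_{ij}+\sum_id_i\log(1+e^{h_i}).\tag{5}$$
This is strictly convex in $u$, and its minimizer $\mu(h)$ is positive. The ellipsoid method (Grötschel et al., 1988) finds a feasible point within $2^{-p}$ of the minimum value, in time polynomial in $B$, $p$ and the length of $h$.

**Lemma 7.** *There is an absolute constant $c>0$ such that, for every attractive model and every real $h^0$, $G$ extends holomorphically to $\|h-h^0\|<cn^{-7}$. There $|G(h)-G(h^0)|\le1$, and for $i\ne j$,*
$$|G_{ij}(h)-G_{ij}(h^0)|\le-G_{ij}(h^0)/2.$$

*Proof.* **A bound on $A$.** Let $\mathcal B$ be a set of rows forming an invertible square submatrix $A_{\mathcal B}$. We claim that $\|A_{\mathcal B}u\|\le1$ implies $\|Au\|=O(n)$.

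For each edge, $\mathcal B$ contains a row involving $\xi_{ij}$. Use it to eliminate $\xi_{ij}$ from the other rows. This leaves $n$ independent forms of type $\pm q_i$ or $\pm q_i\pm q_j$, each at most 2 in absolute value. Regard the two-variable forms as edges of a multigraph. By independence, each component contains a one-variable form, or a cycle whose forms have a signed sum equal to $2q_i$. So each component has a vertex with $|q_i|\le n$. Following paths gives $\|q\|\le3n$, and then $\|\xi\|=O(n)$. This proves the claim.

Put $\mu^0=\mu(h^0)$, $\Lambda=\mathrm{diag}(1/\mu^0)$ and $\Pi=\Lambda A(A^\top\Lambda A)^{-1}A^\top$. The weighted least squares solution $(A^\top\Lambda A)^{-1}A^\top\Lambda y$ is a convex combination of the vectors $A_{\mathcal B}^{-1}y_{\mathcal B}$ (Ben-Tal and Teboulle, 1990). Hence $\|\Pi^\top\|=O(n)$. Since $\Pi$ has $O(n^2)$ columns, $\|\Pi\|\le\beta$ for some $1\le\beta=O(n^3)$.

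**Extension of $\mu(h)$.** Let $g$ have entry $d_i(h_i-h_i^0)$ in the row of $q_i$, and zeros elsewhere. For small $c$ we have $\|g\|\le1/(8\beta^2)$. With logarithms taken entrywise, the map
$$z\mapsto\Pi\big(g+z-\log(1+z)\big)$$
is then a $\frac12$-contraction of the complex ball $\|z\|\le1/(4\beta)$ into itself. Its fixed point is holomorphic in $h$ and satisfies $\|z\|\le2\beta\|g\|=O(cn^{-3})$.

At the fixed point, $\Lambda^{-1}z$ lies in the range of $A$. Also $A^\top\log(1+z)=A^\top g$, because $A^\top\Pi=A^\top$. For real $h$, these are the feasibility and stationarity conditions of (5) for the vector with entries $\mu_r^0(1+z_r)$. This vector therefore extends $\mu(h)$, and (5) extends $G$. Since $G_i=d_i(\sigma(h_i)-q_i(h))=O(n)$, the bound on $|G(h)-G(h^0)|$ follows.

**Mixed derivatives.** Differentiating the stationarity condition gives $G_{ij}=-d_id_j(M^{-1})_{ij}$ for $i\ne j$, where $M$ is the Hessian of $\sum f_{ij}-\sum S_i$ at $q(h)$. By Lemma 3, its nonzero off-diagonal entries are $-c_{ij}/T_{ij}$, and its $i$th row sum is
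$$\frac1{q_i(1-q_i)}+\sum_{j:(i,j)\in\mathcal E}\frac{q_j(1-q_j)-c_{ij}}{T_{ij}}.$$
These formulas and (1) continue analytically to complex $h$. The coefficients in (1) are positive, so each off-diagonal entry and each row sum changes by a factor $1+O(\|z\|)$ between $h^0$ and $h$. Lemma 5 completes the proof. ∎

**Proof of Theorem 1, given Theorem 6.** Take $D$ to be a large constant multiple of $n+\lceil\log(1/\epsilon)\rceil$. Cut $[-R,R]$ into $D^{O(1)}$ intervals of length at most $cn^{-7}D^{-2}$. By Lemma 7, $G$ is submodular. Moreover, on each product of intervals it becomes $D$-tame after rescaling to the unit cube and subtracting an integer.

Theorem 6 thus evaluates the minimum over any such product to within $2^{1-D}$. By Lemma 4(a), $D^{O(1)}$ of these evaluations yield an $h$ that is optimal on $[-R,R]^n$ to within $\epsilon/4$. Solve (3) at this $h$ to within $\epsilon/4$. By (4) and nonnegativity of KL, the resulting $q$ has $\mathcal F(q)\le\min\mathcal F+3\epsilon/4$. Evaluating $-\mathcal F(q)$ to within $\epsilon/4$ gives the estimate of $\log Z_B$. ∎

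## 4 MINIMIZING A TAME FUNCTION

We now prove Theorem 6. Put $\tau=2^{-4D}$, $\Omega=[-\tau,1+\tau]^n$ and $F^*=\min_\Omega F$. Write $(t,x_{-i})$ for $x$ with its $i$th coordinate replaced by $t$, and define
$$\varphi_{i,x}(t)=F_{ii}(t,x_{-i}),\qquad w_i(x,y)=\sum_{j\ne i}J_{ij}|x_j-y_j|.$$
For a closed interval $I$, let $I^+$ and $3I$ be its extensions at each end by $|I|/4$ and by $|I|$ respectively. We write $\mathrm{osc}$ for maximum minus minimum.

### 4.1 Preliminary bounds

At complex arguments of norm at most 3, Cauchy's estimates bound the partial derivatives of $F$ of order at most three by $2^D$. Applied to $F_{ij}+J_{ij}$ and to $F$, they also give
$$|\varphi_{i,x}^{(r)}(t)-\varphi_{i,y}^{(r)}(t)|\le w_i(x,y)/D^2\qquad(0\le r\le D),\tag{6}$$
$$|\varphi_{i,x}^{(D)}(t)|\le\frac{2^D(D+2)!}{(D^2-3)^{D+2}}\le2^{-10D}.\tag{7}$$
By (7), on $|t|\le3$ the function $\varphi_{i,x}$ is within $2^{-10D}$ of a polynomial of degree less than $D$.

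Two computational facts follow. First and second derivatives can be obtained to within $2^{-p}$ by finite differences, using calls of precision $O(p+D)$. Also, the extrema of $\varphi_{i,x}$ or $F(\cdot,x_{-i})$ on a subinterval of $[-1,2]$ can be found to within $2^{-3D}$ in polynomial time. To do so, interpolate at $D$ equally spaced points using $O(D)$ bits, and optimize the resulting univariate polynomial. This proves Theorem 6 for $n=1$.

The next lemma says that between two nearly optimal points, the change in the pull on a variable must be absorbed by that variable's own curvature.

**Lemma 8.** *Let $x,y\in\Omega$ satisfy $F(x),F(y)\le F^*+\Delta$ and $x_i\le y_i$. If $s>0$ and $[x_i-s,y_i+s]\subseteq[-\tau,1+\tau]$, then*
$$w_i(x,y)\le2\int_{x_i-s}^{y_i+s}|\varphi_{i,x}(t)|\,dt+\frac{4\Delta}{s}.$$

*Proof.* Let $u=x\wedge y$ and $u'=x\vee y$. Their excesses $e,e'$ over $F^*$ sum to at most $2\Delta$. By the mean value theorem, there are $t\in[x_i-s,x_i]$ and $t'\in[y_i,y_i+s]$ with $F_i(t,u_{-i})\le e/s$ and $F_i(t',u'_{-i})\ge-e'/s$. Since $F_{ij}\le-J_{ij}/2$,
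$$F_i(t,x_{-i})\le\frac es-\frac{w_i(u,x)}2,\qquad F_i(t',x_{-i})\ge-\frac{e'}s+\frac{w_i(x,u')}2.$$
Subtract, and use $w_i(u,x)+w_i(x,u')=w_i(x,y)$. ∎

Elimination will require the curvature of a variable to be either nearly constant or negligible. Call a dyadic interval $I$ with $3I\subseteq[-\tau,1+\tau]$ **rough for $i$** if there are a power of two $\Delta\ge2^{-2D}$ and a *witness* $x\in\Omega$ with
$$F(x)\le F^*+\Delta,\quad x_i\in I^+,\quad L:=\max_{3I}|\varphi_{i,x}|\ge\frac{\Delta}{|I|^2},\quad \operatorname*{osc}_{3I}\varphi_{i,x}\ge\frac L8.$$
Since $L\le2^D$, this forces $\Delta\le2^D$ and $|I|>\tau$. Hence $3I\subseteq[0,1]$.

**Lemma 9.** *For each $i$, only $O(D^4)$ intervals are rough.*

The difficulty is that different intervals have different witnesses. The proof, in the Appendix, uses Lemma 8 to carry Rolle's theorem from one witness to the next.

### 4.2 An adaptive mesh with soft walls

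For each coordinate we keep a finite set $Z_i$ of marked points, initially $\{0,1\}$. Starting from $[0,1]$, bisect an interval $I$ whenever $|I|>\tau$ and $3I$ meets $Z_i$. The resulting partition has $O(D|Z_i|)$ intervals, each with $3I\subseteq[-\tau,1+\tau]$.

Adjacent intervals differ in length by a factor of at most two. Indeed, if $I'$ is adjacent to $I$ and $|I'|\le|I|/4$, then the triple of the parent of $I'$ lies in $3I$, so $I$ would have been bisected.

For $I=[\alpha,\alpha+\ell]$, define the *wall*
$$\omega_I(t)=2^{-3D}\big(e^{20D(\alpha-t)/\ell}+e^{20D(t-\alpha-\ell)/\ell}\big).$$
It is convex and symmetric about the midpoint of $I$. It is at most $2^{1-3D}$ on $I$, and lies between $2^{4D}$ and $2^{5D}$ at the ends of $I^+$.

A *cell* is a product $C=\prod_iI_i$ of partition intervals. Set
$$C^+=\prod_iI_i^+,\qquad H(x)=F(x)+\sum_i\omega_{I_i}(x_i),\qquad\Psi(C)=\min_{C^+}H.$$

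**Lemma 10.** *$\Psi$ is submodular, all its excesses are at most $2^{D+2}$, and $F^*\le\min\Psi\le F^*+2^{-2D}$.*

*Proof.* Take minimizers for two cells, and use their meet and join as candidates for the meet and join of the cells. Since $F$ is submodular, it suffices to check feasibility and the walls, one coordinate at a time.

The only nontrivial case has $I$ to the left of $I'$, with $t\in I^+$, $t'\in I'^+$ and $t>t'$. By the bound on adjacent lengths, both $t$ and $t'$ lie between the midpoints of $I$ and $I'$. Hence $t'\in I^+$ and $t\in I'^+$, with $\omega_I(t')\le\omega_I(t)$ and $\omega_{I'}(t)\le\omega_{I'}(t')$.

For the remaining claims, the walls total at most $2n2^{-3D}$ on $C$, and projecting a point of $\Omega$ onto $[0,1]^n$ changes $F$ by at most $n2^{-3D}$. ∎

### 4.3 Eliminating a constant fraction of the variables

Fix a cell $C$. In this subsection and the next, $\gamma\in(0,1]$ satisfies $1/\gamma\le D^{O(1)}$, with an absolute exponent determined in §4.5. Endpoints of boxes have $O(D)$ bits.

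**Lemma 11.** *Let $a\le b$ in $C^+$ satisfy $H(a),H(b)\le F^*+\Delta$, where $\Delta\in[2^{-2D},2^{7D}]$ is a power of two. Let $Q$ be the box $[a,b]$ with its $j$th side replaced by a closed subinterval $Q_j$. We can find either an $i$ for which $I_i$ is rough, or a point $z\in C^+$ with*
$$z_j\in Q_j,\qquad H(z)\le\min_QH+\gamma\Delta.$$
*This takes $D^{O(1)}$ operations and oracle calls, together with $D^{O(1)}$ applications of Theorem 6 to $8D$-tame functions of at most $1+(1-\frac1{2500})(n-1)$ variables. A call of precision $p$ to such a function costs $(p+D)^{O(1)}$ operations and calls to $F$ of precision $O(p+D)$.*

*Proof.* Put $v=b-a$, $\varphi_i=\varphi_{i,a}$, $L_i=\max_{3I_i}|\varphi_i|$ and $w_i=w_i(a,b)$. Coordinates with $v_i=0$ are held fixed and ignored.

**Step 1: classify the variables.** Using the approximate extrema of §4.1, we can certify one of the following for each $i$.

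- The variable is *soft*: $L_iv_i^2\le2D^6\Delta$.
- The variable is *stiff*: $L_iv_i^2\ge D^6\Delta$ and $\operatorname{osc}_{3I_i}\varphi_i\le L_i/4$.
- We have $L_iv_i^2\ge D^6\Delta$ and $\operatorname{osc}_{3I_i}\varphi_i\ge L_i/8$.

Since $v_i\le\frac32|I_i|$, the third case makes $I_i$ rough with witness $a$, and we stop. Assume from now on that every variable is soft or stiff.

**Step 2: bound the derivatives.** Lemma 8 with $s=v_i/2$ gives
$$w_i\le4L_iv_i+8\Delta/v_i.\tag{8}$$
Let $\zeta=D^{-2}$, and let $\mathcal N$ be the set of complex $z$ with each $z_i$ within $2\zeta v_i$ of $[a_i,b_i]$. Each wall is at most $\Delta$ at $a_i$ and $b_i$, and hence between them. On $\mathcal N$ its modulus is therefore at most $e^{60/D}\Delta\le2\Delta$. Using $\omega_I''=(20D/|I|)^2\omega_I$ together with (6) and (8),
$$|H_{ii}(z)-\varphi_i(z_i)|=O\big(L_i/D^2+D^2\Delta/v_i^2\big)\qquad(z\in\mathcal N).\tag{9}$$
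For soft $i$, this gives $|H_{ii}|v_i^2=O(D^6\Delta)$ on $[a,b]$.

Now let $i$ be stiff. On $3I_i$, the function $\varphi_i$ has constant sign and $|\varphi_i|\ge3L_i/4$. The sign is positive. Otherwise, moving $a_i$ by $v_i/2$ in one of the two directions would lower $F$ by at least $3L_iv_i^2/32>\Delta$.

Markov's inequality, iterated in a Taylor expansion, shows that a polynomial of degree at most $D$ grows by a factor of at most $e^2$ within complex distance $|3I_i|/D^2$ of $3I_i$. Since $L_i\ge2^{-2D}$, the polynomial approximation from (7) gives $|\varphi_i(z_i)|=O(L_i)$ on $\mathcal N$. With (8) and (9), we obtain
$$w_i\le5L_iv_i,\qquad |H_{ii}|=O(L_i)\text{ on }\mathcal N,\qquad \tfrac12L_i\le H_{ii}\le2L_i\text{ on }\mathcal N\cap\mathbb R^n.\tag{10}$$

Stiffness also implies $\Delta\le2^D$. The wall therefore stays below $2^{4D}$ on $[a_i-2\zeta v_i,b_i+2\zeta v_i]$, so this interval lies in $I_i^+$. Moving $a_i$ or $b_i$ by $\pm v_i/D^3$ lowers $H$ by at most $\Delta$, so Taylor's theorem gives
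$$|H_i(a)|,\ |H_i(b)|\le D^3\Delta/v_i+L_iv_i/D^3\le2L_iv_i/D^3.\tag{11}$$

**Step 3: choose the variables to eliminate.** Consider the stiff variables other than $j$. Let $J_{ik}v_k$ be the weight from $i$ to $k$. Scan the variables in order, giving each the one of 50 colors that minimizes its weight to earlier variables of the same color. Assign a second color in the same way, scanning in reverse order.

Let $P$ be a largest class of variables agreeing in both colors. It contains at least a $1/2500$ fraction of the variables considered. Each $i\in P$ has weight at most $w_i/50\le L_iv_i/10$ into $P$. Allowing for errors of $2^{-4D}$ in the computed $J_{ik}$, this weight is at most $L_iv_i/8$. By (2),
$$\sum_{k\in P\setminus\{i\}}|H_{ik}|v_k\le\tfrac3{16}L_iv_i\qquad(i\in P).\tag{12}$$

Write points as $(x,y)$, where $x$ holds the coordinates in $P$. By (10) and (12), the symmetric matrix $H_{PP}$ is strictly diagonally dominant after scaling by $v$. So $H$ is strictly convex in $x$ on $\mathcal N\cap\mathbb R^n$. For $y$ in the projection of $Q$, define
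$$\bar H(y)=\min_{x\in X}H(x,y),\qquad X=\prod_{i\in P}[a_i-\zeta v_i,\,b_i+\zeta v_i].$$
This function is submodular.

The minimizer $x(y)$ is interior to $X$. To see this, let $\bar b$ be $b$ with each coordinate $k\in P$ raised by $\zeta v_k$. On the face $x_i=\bar b_i$, submodularity and (10)–(12) give
$$H_i(x,y)\ge H_i(\bar b)\ge H_i(b)+\tfrac5{16}\zeta L_iv_i>0.$$
In the same way, $H_i<0$ on the opposite face.

**Step 4: the reduced function is locally tame.** Fix $y^0$ in the projection of $Q$, and put $z^0=(x(y^0),y^0)$. Hold the soft coordinates fixed, and measure the others in the norm $\|z\|_v=\max_i|z_i|/v_i$.

The ball of radius $\zeta$ about $z^0$ lies in $\mathcal N$. On it, (2) and (10) give $|H_{ik}|=O(|H_{ik}(z^0)|)$ for all stiff $i,k$, including $i=k$. On the smaller ball of radius $\rho=D^{-4}$, the Schwarz lemma then gives
$$H_{ik}(z)=\big(1+O(D^{-2})\big)H_{ik}(z^0).\tag{13}$$

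Consider the map $x\mapsto\big(x_i-H_i(x,y)/H_{ii}(z^0)\big)_{i\in P}$. By (10), (12) and (13), its derivative in $x$ has norm at most $\frac38+O(D^{-2})\le\frac12$, and its derivative in $y$ has norm at most 15. For $\|y-y^0\|_v\le\rho/30$, it therefore contracts the ball of radius $\rho$ about $x(y^0)$ into itself. Its fixed point is holomorphic in $y$. For real $y$, the fixed point is the unique stationary point of $H(\cdot,y)$ in $\mathcal N\cap\mathbb R^n$. This extends $x(y)$ and $\bar H$ holomorphically.

For distinct stiff $k,l\notin P$,
$$-\bar H_{kl}=-H_{kl}+H_{kP}H_{PP}^{-1}H_{Pl}.$$
Apply Lemma 5 to $H_{PP}\,\mathrm{diag}(v_P)$. Its row sums at $z^0$ are at least $\frac5{16}L_iv_i$, so by (13) they change by factors $1+O(D^{-2})$. Thus every term in the expanded right-hand side is nonnegative at $y^0$, and changes by a factor $1+O(n/D^2)$. Consequently
$$\bar H_{kl}(y)=\big(1+O(1/D)\big)\bar H_{kl}(y^0),\qquad|\bar H(y)|\le2^D+2n\Delta\le2^{8D}.$$
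Take any box with lowest corner $y^0$, soft coordinates fixed, and other sides of length at most $v_k/D^7$. Since $(8D)^2D^{-7}\le\rho/30$, rescaling this box to the unit cube makes $\bar H$ an $8D$-tame function.

To evaluate $\bar H$ at a real $y$, iterate $x_i\leftarrow x_i-H_i(x,y)/(4L_i)$ simultaneously for $i\in P$, clipping to $\mathcal N$. By (10) and (12), this contracts $\|\cdot\|_v$ by a constant factor less than one, also when $L_i$ is replaced by its computed value. So $O(p+D)$ iterations with $O(p+D)$ bits give $x(y)$ and $\bar H(y)$ to precision $p$.

**Step 5: combine.** Restrict each soft side of $Q$ to $k+1$ equally spaced points, including its endpoints. Starting from a minimizer of $H$ on $Q$, move each soft coordinate in turn to the better of its two neighboring points. By Step 2, the total increase is $O(nD^6\Delta/k^2)$. This is at most $\gamma\Delta/2$ for some $k=D^{O(1)}$. Letting $x$ range over the larger box $X$ can only lower the value.

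Cut each stiff side of $Q$ outside $P$ into $D^7$ equal pieces. The minimum of $\bar H$ over a product of these points and pieces is submodular in their indices. By Step 4 and Theorem 6, we can evaluate it to within $2^{1-8D}$. Lemma 4(a) then gives a point $z$ with further error $D^{O(1)}2^{-8D}\le\gamma\Delta/2$. We have $z\in C^+$, and $z_j\in Q_j$ because $j\notin P$. Only stiff variables outside $P$ enter the recursive calls, and Step 3 bounds their number as claimed. ∎

### 4.4 Solving one cell

Lemma 11 needs a box with two good corners. We obtain such boxes by using the lemma itself at a coarser accuracy.

**Lemma 12.** *Suppose $\Psi(C)\le F^*+E$, where $E\in[2^{-2D},2^{D+3}]$ is a power of two. With $D^{O(1)}$ applications of Lemma 11, we can find either a rough side of $C$, or a point $x\in C^+$ with $H(x)\le\Psi(C)+\gamma E$.*

*Proof.* The first partial derivatives of $H$ on $C^+$ are at most $2^{10D}$ in magnitude. Rounding to the grid $2^{-20D}\mathbb Z^n$, which contains the corners of $C^+$, thus changes $H$ by at most $2^{-9D}$. Let $x^*$ be a minimizer rounded to this grid. We maintain grid points $a,b\in C^+$ with
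$$a\le x^*\le b,\qquad H(a),H(b)\le\Psi(C)+\delta.$$
Initially $a,b$ are the extreme corners of $C^+$ and $\delta=2^{6D}$. When $\delta\le\gamma E$, we return $a$.

Otherwise put $\Delta=2\max(E,\delta)$ and $\delta'=\delta/(8n)$, so that $\delta'/\Delta\ge\gamma/(16n)$. A *query* on a box $Q$ applies Lemma 11 with error $\delta'/2$ and rounds the output $z$ to the grid. If it finds a rough interval, we stop. Whenever $x^*\in Q$, the output satisfies $H(z)\le\Psi(C)+\delta'$.

First query $[a,b]$, obtaining a point $z^0$. *Accept* a later query if its output has $H(z)-H(z^0)\le2\delta'$, with the difference computed to within $\delta'$. Every query with $x^*\in Q$ is accepted, and every accepted output has $H(z)\le\Psi(C)+4\delta'$.

For each $j$, run a binary search over grid values $s$, querying $[a,b]\cap\{x_j\le s\}$. The value $s=b_j$ is accepted. So in $O(D)$ queries we find an accepted $s$ that either equals $a_j$ or has a rejected predecessor. In both cases $s\le x_j^*$. Let $z^j$ be the corresponding output. Then $a'=z^1\wedge\dots\wedge z^n$ satisfies $a'\le x^*$ and
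$$H(a')\le\Psi(C)+4n\delta'=\Psi(C)+\delta/2.$$
Construct $b'$ symmetrically. This halves $\delta$, so $O(D)$ rounds suffice. ∎

### 4.5 The resulting multi-label problem

**Proof of Theorem 6.** Let $n\ge2$. Apply Lemma 4(b) to $\Psi$, with $E_0=2^{-2D}$ and $E_1=2^{D+2}$. By Lemma 10, a cell of excess at most $E$ has $\Psi(C)\le F^*+2E$. So Lemma 12, with $2E$ in place of $E$ and $\gamma=1/(32N^4)$, supplies the required evaluations.

Whenever an interval is reported rough for $i$, add its midpoint to $Z_i$ and restart. That interval is longer than $\tau$, so it is bisected and never reappears. By Lemma 9 there are $O(nD^4)$ restarts, and $N=O(nD^5)$ throughout. In particular $1/\gamma=D^{O(1)}$, as assumed.

The final run returns a cell with $\Psi(C)\le F^*+2^{1-2D}$. One more use of Lemma 12 gives a point with $F\le H\le F^*+2^{2-2D}$. Its projection onto $[0,1]^n$ has value at most $F^*+2^{-D}$, as required.

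It remains to bound the cost. Each level of recursion shrinks $n-1$ by a constant factor, so the depth is $O(\log n)$. The tameness parameter and the precision grow by a constant factor per level, so both remain $n^{O(1)}D=D^{O(1)}$. Each instance creates $D^{O(1)}$ smaller instances. Each oracle call is answered by $D^{O(1)}$ calls one level up. The total cost is $D^{O(\log n)}$. ∎

## 5 REVISITING THE MESH APPROACH

For Theorem 2 we keep the plan of Weller and Jebara: discretize $q$, then compute a minimum cut. We make the mesh independent of the potentials, and we make the cut graph sparse.

### 5.1 A mesh for all potentials

**Lemma 13.** *For any binary pairwise model, attractive or not, and any even $K$, the mesh $\{0,1/K,\dots,1\}^n$ contains a point with $\mathcal F\le\min\mathcal F+4m/K$.*

*Proof.* Let $(q,\xi)$ be a minimizer. Flipping a variable permutes table entries, preserves the mesh, and changes $\mathcal F$ only by a constant. So we may assume all $q_i\le1/2$. Draw one uniform $U\in[0,1)$ and set $Q_i=\lfloor Kq_i+U\rfloor/K$. Then $\mathbb EQ_i=q_i$, $Q_i\le1/2$, and the order of the coordinates is preserved.

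On an edge with $q_i\le q_j$, write $\xi_{ij}=\lambda q_i$ with $\lambda\in[0,1]$, and round it to $\lambda Q_i$. The table entries become
$$\lambda Q_i,\quad(1-\lambda)Q_i,\quad Q_j-\lambda Q_i,\quad1-Q_j-(1-\lambda)Q_i.$$
They are nonnegative, and their means are the original entries. Their ranges have lengths at most $1/K$ times $\lambda$, $1-\lambda$, $1+\lambda$ and $2-\lambda$, for a total of $4/K$.

If $0\le Y\le y+r$ and $\mathbb EY=y>0$, then $\mathbb E[Y\log Y]-y\log y\le y\log(1+r/y)\le r$. Hence each $-S_{ij}$ increases by at most $4/K$ in expectation. The linear terms keep their means, and the concave terms $(d_i-1)S_i$ do not increase in expectation. ∎

### 5.2 A sparse graph cut

From here on, $K\ge4$ is a power of two.

**Lemma 14.** *Let $\nu\ge0$ be a measure of total mass $M$ on $\{1,\dots,K\}^2$, whose rectangle sums can be evaluated to within $1/4$. With $O((K+M)\log K)$ evaluations and operations, we can construct a multiset of $M+O(1)$ points whose count in every rectangle $[1,k]\times[1,l]$ differs from the mass of that rectangle by $O(\log^2K)$.*

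*Proof.* For each dyadic block $I$ of first coordinates we build a sorted list of second coordinates. Its *deficit* at $l$ is $\nu(I\times[1,l])$ minus the number of list entries that are at most $l$. For the full block, rounding the cumulative sums gives deficits in $[-2,2]$.

To divide a list between the two halves of its block, scan it in increasing order. Give each entry $l$ to the half whose current computed deficit at $l$ is larger. Immediately afterwards, the recipient's true deficit is at least the other half's minus 2. By induction the two deficits sum to at least $-2$, so the recipient's is at least $-2$. Between assignments, deficits do not decrease. Thus all deficits are at least $-2$.

The deficits of two halves sum to that of their parent, so the upper bound grows by at most 2 per level. The lists of the singleton blocks form the multiset, and each $[1,k]$ is a union of $O(\log K)$ blocks. ∎

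**Proof of Theorem 2.** Choose $K=\Theta(m/\epsilon)$ with a sufficiently large constant.

We first deal with strong edges. Let $S^+$ be the entropy of the table with $\xi_{ij}=\min(q_i,q_j)$. Lowering $\xi_{ij}$ by $s$ raises two entries and lowers two, which increases the entropy by at most $-2s\log s+2s$. Since $2s(1-\log s)-W_{ij}s\le2e^{-W_{ij}/2}$,
$$-S^+-2e^{-W_{ij}/2}\le f_{ij}+W_{ij}\min(q_i,q_j)\le-S^+.$$
If $W_{ij}>W_0:=2\log K$, we therefore replace $f_{ij}$ by the edge term of coupling $W_0$, minus $(W_{ij}-W_0)\min(q_i,q_j)$. The error is at most $2/K$.

Following Schlesinger and Flach (2006), encode mesh points by the Boolean variables $u_{ik}=\mathbf 1[Kq_i\ge k]$ for $1\le k\le K$. Then $\min(q_i,q_j)=K^{-1}\sum_ku_{ik}u_{jk}$. Any edge term $f$ of coupling at most $W_0$ can be written
$$f(q_i,q_j)=f(q_i,0)+f(0,q_j)-f(0,0)-\sum_{k,l}\nu(k,l)\,u_{ik}u_{jl},$$
where $\nu$ is the negated mixed second difference of $f$ on the mesh. By Lemma 3, $\nu\ge0$. Its total mass equals the coupling. Each rectangle sum is determined by four values of $f$, which can be computed to sufficient accuracy in time $\mathrm{polylog}\,K$.

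Apply Lemma 14 to $(K\log^2K)\,\nu$. This replaces the double sum by $O(K\log^3K)$ terms with positive coefficients, with uniform error $O(1/K)$. Finally, round all coefficients to multiples of $K^{-3}$.

We now have an attractive Boolean energy with $O(mK\log^3K)$ terms, which is within $O(m/K)$ of $\mathcal F$ at every mesh point. Enforce $u_{ik}\ge u_{i,k+1}$ by arcs of sufficiently large capacity. Minimizing the energy is then a minimum cut problem. After scaling, its capacities are integers bounded by $K^{O(1)}(2+W+T)$.

A maximum flow on $a$ arcs with integer capacities at most $U$ can be computed deterministically in time $a^{1+o(1)}\,\mathrm{polylog}\,U$ (van den Brand et al., 2023). This gives the stated runtime. By Lemma 13, the point found is optimal to within $O(m/K)\le\epsilon/2$, and evaluating $-\mathcal F$ there estimates $\log Z_B$. ∎

## 6 DISCUSSION & FUTURE WORK

Fields of mixed sign do not prevent the Bethe optimum of an attractive model from being computed to polynomially many digits in quasi-polynomial time. The guarantee is theoretical. The constants in §4 are very large, and we have not implemented either algorithm.

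Theorem 6 also applies outside graphical models. A rational quadratic with nonpositive off-diagonal coefficients is $D$-tame once $D$ exceeds a constant multiple of its input length. Submodular box-constrained quadratic programs can therefore be solved to exponentially small error in quasi-polynomial time.

The main open question is whether the exponent $O(\log n)$ in Theorem 1 can be made constant. It arises from the depth of the elimination, and we prove no lower bound. For models with repulsive edges, Lemma 13 gives a reduction to MAP inference with $O(nm/\epsilon)$ labels whatever the potentials, but we make no claim about solving that problem efficiently.

## APPENDIX: COUNTING ROUGH INTERVALS

**Proof of Lemma 9.** Group the rough intervals by their length $\ell$, their value of $\Delta$, and their dyadic position modulo 4. There are $O(D^2)$ groups, so it suffices to show that each has $O(D^2)$ members.

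Let $I_1,I_2,\dots$ be the members of one group, from left to right, with witnesses $x^1,x^2,\dots$. Put $\varphi_k=\varphi_{i,x^k}$. The triples $3I_k$ are disjoint subsets of $[0,1]$. Partition $[0,1]$ into consecutive intervals $U_k\supseteq3I_k$, called *blocks*. Define $\Phi_r=\varphi_k^{(r)}$ on $U_k$.

For a union $U$ of consecutive blocks, let $\beta(U)=\sup_U|\Phi_0|$, and write $\beta_k=\beta(U_k)$. Then
$$2^{-2D}\le\beta_k\le2^D,\qquad\operatorname*{osc}_{U_k}\varphi_k\ge\beta_k/8.\tag{14}$$
The last inequality holds because, by roughness, each of $\varphi_k$ and $-\varphi_k$ takes a value at most $7\beta_k/8$ on $3I_k$.

**Comparing witnesses.** Let $U$ be a union of consecutive blocks, and let $M$ be the largest value of $\sup_U|\varphi_k|$ over blocks $k$ in $U$. For blocks $k<l$ in $U$, Lemma 8 with $s=\ell/2$ gives
$$w_i(x^k,x^l)\le2M+8\Delta/\ell\le10M.$$
By (6) with $r=0$, we get $M\le\beta(U)+10M/D^2$, so $M\le2\beta(U)$. Put $\kappa=20/D^2$. Using (6) again, for all blocks $k,l$ in $U$,
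$$|\varphi_k^{(r)}-\varphi_l^{(r)}|\le\kappa\,\beta(U)\qquad(0\le r\le D).\tag{15}$$

**Few changes of direction.** Say that block $k$ *admits* the sign $\pm$ if $\pm\varphi_k'(t)\ge\beta_k/16$ for some $t\in U_k$. By (14), every block admits a sign. We claim that any assignment of admitted signs has fewer than $D$ maximal runs of equal sign.

Suppose instead that $V_1,\dots,V_D$ are consecutive runs, each viewed as a union of blocks. We show by induction on $r=1,\dots,D$ that there are points $t_1<\dots<t_{D-r+1}$ at which $\Phi_r$ alternates in sign, with
$$t_h\in V_h\cup\dots\cup V_{h+r-1},\qquad|\Phi_r(t_h)|\ge c_r\,\beta(V_h\cup\dots\cup V_{h+r-1}),$$
where $c_r=\frac1{16}-3(r-1)\kappa\ge\frac1{32}$.

For $r=1$, use in each run the block with the largest $\beta_k$. For the inductive step, let $U=V_h\cup\dots\cup V_{h+r}$ and choose any block $k$ in $U$. The values $\Phi_r(t_h)$ and $\Phi_r(t_{h+1})$ have opposite signs, so they differ by at least $c_r\beta(U)$. By (15), $\varphi_k^{(r)}$ changes by at least $(c_r-2\kappa)\beta(U)$, in the same direction, between these two points. The points are at most 1 apart. The mean value theorem and (15) then give a point strictly between them where $\Phi_{r+1}$ has the sign of $\Phi_r(t_{h+1})$ and magnitude at least $(c_r-3\kappa)\beta(U)$. This completes the induction.

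At $r=D$ we obtain $|\Phi_D(t_1)|\ge2^{-2D}/32$, contradicting (7). The claim follows.

Fewer than $D$ blocks admit both signs, since such blocks could be given alternating signs. The other blocks therefore form fewer than $2D$ *stretches* of consecutive blocks, where all blocks of a stretch admit the same single sign.

**Each stretch is short.** By symmetry, take this sign to be $+$. On block $k$ we then have $\varphi_k'>-\beta_k/16$, so the total decrease of $\varphi_k$ there is at most $\beta_k/16$. The oscillation in (14) must come from a rise. Hence the values $y_k^-,y_k^+$ of $\varphi_k$ at the left and right ends of the block satisfy $y_k^+-y_k^-\ge\beta_k/16$.

Consider the intervals
$$[\,y_k^-+\kappa\beta_k,\ y_k^+-\kappa\beta_k\,]\subseteq[-\beta_k,\beta_k].$$
Each has length at least $\beta_k/32$. By (15) applied to adjacent blocks, $y_k^+-\kappa\beta_k\le y_{k+1}^-+\kappa\beta_{k+1}$, so the intervals of a stretch do not overlap. Under the measure $dy/(|y|+2^{-2D})$, each has mass at least $1/64$, while $[-2^D,2^D]$ has mass $O(D)$. A stretch thus contains $O(D)$ blocks, and the group has $O(D^2)$ members. ∎
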